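\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Rate of Convergence of Mean-Field Models with Hyperbolic Attractors: Stein's Method beyond Global Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a continuous-time Markov chain (CTMC) of size $M$, a theorem of Ying bounds the steady-state mean-square error of the mean-field model by $O(1/M)$ when the model has a globally attracting, exponentially stable equilibrium. This paper keeps the assumptions of bounded transitions and an exact $C^2$ drift, and obtains the same rate for models with finitely many hyperbolic attractors, which may be equilibria, limit cycles or chaotic sets. We assume that the CTMCs can reach the basins of these attractors with a probability that is not exponentially small, and that their rates are smooth and nondegenerate near the chaotic attractors. The squared Wasserstein distance from the stationary distribution to a mixture of the physical measures of the attractors is then $O(1/M)$, and so is the error for every $C^2$ performance measure. This order cannot be improved. For density-dependent rates and smooth performance measures, we also identify the $1/M$ term. The results cover every system of $M$ nodes with smooth positive transition rates whose mean-field model satisfies Axiom A.
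\end{abstract}

\section{Introduction}
A mean-field model replaces a system of $M$ interacting nodes by a differential equation $\dot x=f(x)$ for the fractions of nodes in each state. In queueing, epidemiology and chemical kinetics, this equation is often used to predict the steady state, and one needs to know the error of the prediction for finite $M$.

Ying \cite[Theorem 1]{Yin15} used Stein's method to prove
\begin{equation}
E\big[\|x^{(M)}(\infty)-x^*\|^2\big]=O(1/M)\label{eq:ying}
\end{equation}
when $f$ is $C^2$ and has an equilibrium $x^*$ that is globally asymptotically stable and locally exponentially stable. Gast \cite{Gas17} obtained the same rate for smooth performance measures. The coefficients of $1/M$ and $1/M^2$ were found in \cite{GV17,GBT19}, and the method has been extended to multiscale \cite{AG22} and heterogeneous \cite{Yin26} systems.

All these steady-state results assume that the mean-field trajectories converge to one equilibrium. This fails for bistable and oscillating systems, and it can fail even when the equilibrium is unique \cite{BL08}. In fact, every smooth inward-pointing vector field on a simplex is a mean-field model (Section \ref{sec:model}). Two kinds of results bear on the general case.
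\begin{itemize}
\item[(1)] Stationary distributions concentrate on the recurrent points of the flow and, under suitable conditions, on its attractors \cite{FW,Ben98,BL08}. Such results locate the support of the limit. They give no rate for the distribution on that support.
\item[(2)] Small random perturbations with transition densities select the Sinai--Ruelle--Bowen (SRB) measure of a hyperbolic attractor \cite{Kif88,You86}. Quantitative versions are known for Anosov maps \cite{GL06}. The closest result to ours is that of Dyatlov and Zworski \cite{DZ15}, who prove smooth dependence on the noise for an Anosov flow on a closed manifold perturbed by Brownian motion. These theorems do not apply to CTMCs on a lattice.
\end{itemize}

This paper shows that the rate in (\ref{eq:ying}) requires neither global stability nor convergence to an equilibrium. Let $\pi_M$ be the stationary distribution, and let $W_2^2(\pi,\nu)$ be the minimum of $E\|X-Y\|^2$ over $X\sim\pi$ and $Y\sim\nu$. Then (\ref{eq:ying}) reads $W_2^2(\pi_M,\delta_{x^*})=O(1/M)$. We replace $x^*$ by finitely many hyperbolic attractors whose basins are accessible to the CTMCs, and we require smooth nondegenerate rates near those that are chaotic. Our results are as follows.
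\begin{itemize}
\item For a mixture $\nu_M$ of the physical measures of the attractors,
$$W_2^2(\pi_M,\nu_M)\le \frac CM\qquad\hbox{and}\qquad|\pi_M(h)-\nu_M(h)|\le \frac CM\|h\|_{C^2}$$
(Theorem \ref{thm:main}). With one attractor, $\nu_M$ does not depend on $M$. A single globally attracting equilibrium gives (\ref{eq:ying}).
\item If the covariance of the jumps is also continuous and independent of $M$ near the attractors, we identify the $1/M$ term of $\pi_M(h)-\nu_M(h)$ for smooth $h$ (Theorem \ref{thm:refined}). This extends the refined approximation of \cite{GV17} to cycles and chaotic attractors.
\item For nodes with smooth positive transition rates, Axiom A for the differential equation implies all the hypotheses (Corollary \ref{cor}).
\end{itemize}

The main difficulty is the chaotic case. There the derivatives of the flow grow exponentially, so the pointwise perturbation bounds of \cite{Yin15} are false. We bound derivatives after averaging them over small discs in the expanding directions. These seminorms, and the integration by parts used to estimate them, are adapted from Gou\"ezel and Liverani \cite{GL06}; see also Dolgopyat \cite{Dol04}. Averaging over time to control the flow direction follows \cite{BuL07}. To use such bounds for a lattice chain, we smooth $\pi_M$ at a scale slightly below $M^{-1/2}$. This costs only $o(1/M)$, and we show that the smoothed measure is regular along the discs, uniformly in $M$.

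\section{Mean-Field Models}\label{sec:model}
Let $\mathcal D\subset\R^d$ be compact. The $M$th CTMC $x^{(M)}(t)$ has a finite state space in $\mathcal D$ and jumps from $x$ to $y\ne x$ at rate $Mq_{x,y}$, where $q$ may depend on $M$. Let $\pi_M$ be any stationary distribution. The mean-field model $\dot x=f(x)$ leaves $\mathcal D$ forward invariant. We cut $f$ off away from $\mathcal D$ so that it has compact support. We write $\phi_t$ for its flow and $Lg=f\cdot\nabla g$.

We write $\nu(h)=\int h\,d\nu$ and $a:\nabla^2h=\sum a_{ij}\partial_i\partial_jh$. The norm $\|h\|_{C^j}$ is the largest supremum of a partial derivative of order at most $j$ of a component of $h$. The space $C_b^\infty$ consists of the functions for which all these norms are finite. Positive constants $C,c$ do not depend on $M$ or on test functions.

A {\em hyperbolic attractor} $\Lambda$, with {\em physical measure} $\mu$, is one of the following.
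\begin{itemize}
\item A {\em sink} is an equilibrium with a Hurwitz Jacobian. Here $\mu$ is the point mass.
\item A {\em stable cycle} is a periodic orbit whose linearized return map has spectral radius less than one. Here $\mu$ is the time average over one period.
\item A {\em chaotic attractor} is a compact invariant set without equilibria, which has a dense orbit and dense periodic orbits, and which has two further properties. First, $\Lambda=\bigcap_{t\ge0}\phi_t(U)$ for a bounded open set $U$ with $\phi_t(\overline U)\subset U$ for large $t$. Second, there is a continuous invariant splitting $\R^d=E^u_p\oplus\R f(p)\oplus E^s_p$, $p\in\Lambda$, with $u=\dim E^u\ge1$ and
$$\|D\phi_{-t}|_{E^u}\|+\|D\phi_t|_{E^s}\|\le Ce^{-ct},\qquad t\geq 0.$$
We assume that $f$ is smooth near $\Lambda$, and $\mu$ is the SRB measure in (F3) below.
\end{itemize}
The {\em basin} of $\Lambda$ is the set of points whose trajectories converge to $\Lambda$. We use three standard facts \cite{BR75,KH95}.
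\begin{itemize}
\item[(F1)] The basin is open. The set $\Lambda$ is Lyapunov stable and attracts compact subsets of the basin uniformly.
\item[(F2)] A chaotic attractor contains the local unstable manifolds of its points. Hence $\operatorname{dist}(p+e,\Lambda)=o(\|e\|)$ for $e\in E^u_p$, uniformly in $p\in\Lambda$.
\item[(F3)] A chaotic attractor carries an invariant probability measure $\mu$ with the following property. For Lebesgue-almost every $x$ in the basin, $\tau^{-1}\int_0^\tau h(\phi_tx)\,dt\to\mu(h)$ for all continuous $h$ \cite[Theorem 5.1]{BR75}.
\end{itemize}

The main application is a {\em node model}. Each of $M$ nodes has $d+1$ states and moves from $i$ to $j\neq i$ at rate $r_{ij}(x)$, where $x$ is the vector of fractions and $r_{ij}$ is smooth. Here $\mathcal D$ is the simplex, whose affine hull we identify with $\R^d$, and $f(x)=\sum_{i\ne j}x_ir_{ij}(x)(e_j-e_i)$.

{\bf Example:} Let $f$ be any smooth field with $\sum_jf_j=0$ and $f_j>0$ on the face $\{x_j=0\}$ for each $j$. For large $b$, the rates $r_{ij}(x)=bx_j+f_j(x)$ are positive on $\mathcal D$, and their mean-field model is $f$. We give two instances.

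For $d=2$, identify the plane of the simplex isometrically with $\mathbb C$, with the barycenter at $0$, and take
$$f(z)=\left(\tfrac1{16}-|z|^2\right)z+\tfrac{\mathrm i}{20}z.$$
Its outward component on an edge is at most $(\frac1{16}-\frac16)/\sqrt6+1/(20\sqrt2)<0$. The only equilibrium is unstable, and all other trajectories converge to the stable cycle $|z|=1/4$.

For a chaotic instance, embed a closed connected manifold $\Gamma$ carrying a transitive Anosov flow in a small ball around the barycenter $\bar x$, with $d$ large. Choose a smooth function $V$ equal to $\operatorname{dist}(\cdot,\Gamma)^2$ near $\Gamma$ and to $\|x-\bar x\|^2$ outside the ball. Its other critical points can be taken nondegenerate, with no local minima among them \cite[\S8]{Mil65}. Let $f$ be $-\nabla V$ plus an extension of the Anosov field that is supported near $\Gamma$ and tangent to the level sets of $V$. The nonwandering set consists of $\Gamma$ and finitely many hyperbolic equilibria, and $\Gamma$ is the only attractor. \hfill$\square$

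\section{Stein's Method for the Rate of Convergence}
Let $\Lambda_1,\dots,\Lambda_k\subset\mathcal D$ be distinct hyperbolic attractors, with physical measures $\mu_i$ and basins $B_i$, and let $B=\bigcup_iB_i$. Write $\pi_M^i$ for the restriction of $\pi_M$ to $B_i$, and define
$$w_i^{(M)}=\frac{\pi_M(B_i)}{\pi_M(B)},\qquad \nu_M=\sum_{i=1}^kw_i^{(M)}\mu_i.$$

The generator of the CTMC is $G_Mg(x)=M\sum_yq_{x,y}(g(y)-g(x))$, and $\pi_M(G_Mg)=0$. Under the first two conditions below, Taylor's theorem gives
\begin{equation}
|\pi_M(Lg)|=|\pi_M(Lg-G_Mg)|\le\frac CM\|g\|_{C^2}.\label{eq:stein}
\end{equation}
It would therefore suffice to show that $\pi_M$ concentrates near the attractors, and to solve the Poisson equation $Lg=h-\mu_i(h)$ in $C^2$ near each of them. This works for sinks and cycles. On a chaotic attractor the equation usually has no continuous solution, because a solution forces all periodic orbits to give $h$ the same average. Sections \ref{sec:pert} and \ref{sec:reg} provide a replacement for (\ref{eq:stein}) in that case.

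\begin{theorem}\label{thm:main}
Assume the following conditions.
\begin{itemize}
\item {\bf Bounded transition condition:} $\sum_yq_{x,y}\le C$ at every state, and $\|y-x\|\le C/M$ whenever $q_{x,y}>0$.
\item {\bf Perfect mean-field model condition:} $f$ is $C^2$, and $f(x)=\sum_yq_{x,y}M(y-x)$ at every state.
\item {\bf Accessibility condition:} For each $\eta>0$ there are a compact set $\mathcal C\subset B$ and a time $\tau$ such that, for all large $M$, the CTMC started from any state visits $\mathcal C$ by time $\tau$ with probability at least $e^{-\eta M}$.
\item {\bf Smooth noise condition, for chaotic attractors only:} On an open neighborhood of each chaotic $\Lambda_i$, the transitions are $x\to x+\ell/M$ at rates $M\beta_\ell(x)$. Here $\ell$ ranges over a fixed finite set, the $\beta_\ell\ge0$ are smooth and independent of $M$, $f=\sum_\ell\beta_\ell\ell$, and $a=\sum_\ell\beta_\ell\ell\ell^T$ is positive definite.
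\end{itemize}
Then, for all large $M$ and all $h\in C^2(\R^d)$,
\begin{align}
|\pi_M(h)-\nu_M(h)|&\le\frac CM\|h\|_{C^2},\label{eq:weak}\\
W_2^2(\pi_M,\nu_M)&\le\frac CM.\label{eq:w2}
\end{align}
\end{theorem}

\begin{remark}
Accessibility is automatic if $\mathcal D\subset B$. If in addition $k=1$ and $\Lambda_1$ is a sink, then (\ref{eq:w2}) is (\ref{eq:ying}). In that case the cutoff in the proof can equal one on $\mathcal D$. The total rate then enters only through its stationary expectation, as in \cite{Yin15}.
\end{remark}

\begin{remark}
On a simplex the flow always has an equilibrium, by Brouwer's theorem, so a cycle or a chaotic attractor never attracts every point. This is why we assume accessibility and not global attraction.
\end{remark}

\begin{proof}
By Lemma \ref{lem:conc}, the mass of $\pi_M$ outside any neighborhood of $\bigcup_i\Lambda_i$ is exponentially small. So (\ref{eq:weak}) follows once we show, for each $i$, that
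\begin{equation}
|\pi_M^i(h)|\le\frac CM\|h\|_{C^2}\qquad\hbox{when }\mu_i(h)=0.\label{eq:local}
\end{equation}
By approximation we may assume $h\in C_b^\infty$.

For a sink or a cycle, let $g$ be the solution of $Lg=h$ from Lemma \ref{lem:sink}, and let $\chi\in C_c^\infty(B_i)$ equal one near $\Lambda_i$. Then $\|\chi g\|_{C^2}\le C\|h\|_{C^2}$, and $L(\chi g)=h$ near $\Lambda_i$. Inequality (\ref{eq:stein}) and Lemma \ref{lem:conc} give (\ref{eq:local}). For a chaotic attractor, (\ref{eq:local}) follows from Lemma \ref{lem:chaos}, because the seminorm in that lemma satisfies $\|h\|_*\le3\|h\|_{C^2}$.

We next deduce (\ref{eq:w2}) from (\ref{eq:weak}). This is a form of Rio's inequality, proved in all dimensions in \cite{BB25}. We include a proof based on the convex-envelope argument of \cite{FZ10}.

By Kantorovich duality, $W_2^2$ is the supremum of $\pi_M(h_-)-\nu_M(h_+)$ over continuous pairs with $h_-(x)-h_+(y)\le\|x-y\|^2$ on $\mathcal D^2$. It suffices to consider pairs with a nonnegative value. After adding a constant, such a pair has $\min h_+=0\le\max h_-$. For $z\in\R^d$, put
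$$F_-(z)=\max_{x\in\mathcal D}\big(h_-(x)-2\|z-x\|^2\big),\qquad F_+(z)=\min_{y\in\mathcal D}\big(h_+(y)+2\|z-y\|^2\big).$$
Then $-C(1+\|z\|^2)\le F_-\le F_+\le C(1+\|z\|^2)$.

Let $F$ be the convex envelope of $F_++2\|z\|^2$, and let $h=F-2\|z\|^2$. Since $F_-+2\|z\|^2$ is convex, $F_-\le h\le F_+$. Hence $h_-\le h\le h_+$ on $\mathcal D$. The second differences of $F_++2\|z\|^2$ with increment $e$ are at most $8\|e\|^2$. Translating convex combinations by $\pm e$ shows that
$$0\le F(z+e)+F(z-e)-2F(z)\le8\|e\|^2.$$
The mollifications of $h$ thus have Hessians bounded by $4$, and they are uniformly bounded on bounded sets. After multiplication by a fixed cutoff equal to one on $\mathcal D$, their $C^2$ norms are at most $C$. By (\ref{eq:weak}),
$$\pi_M(h_-)-\nu_M(h_+)\le\pi_M(h)-\nu_M(h)\le C/M.$$
\end{proof}

The next theorem identifies the leading error. Its formula is analogous to Ruelle's response formula for deterministic perturbations \cite{Rue08}.

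\begin{theorem}\label{thm:refined}
Assume the conditions of Theorem \ref{thm:main}. Suppose also that, near every $\Lambda_i$, the matrix $\sum_yq_{x,y}M^2(y-x)(y-x)^T$ equals a continuous function $a(x)$ independent of $M$. Then for $h\in C_b^\infty$ the limits
$$c_i(h)=\lim_{\tau\to\infty}\frac12\int_0^\tau\Big(1-\frac t\tau\Big)\,\mu_i\big(a:\nabla^2(h\circ\phi_t)\big)\,dt$$
exist, and
$$\pi_M(h)=\sum_{i=1}^kw_i^{(M)}\Big(\mu_i(h)+\frac{c_i(h)}M\Big)+o\Big(\frac1M\Big).$$
\end{theorem}
\begin{proof}
Fix $i$ and assume $\mu_i(h)=0$. We must show that $M\pi_M^i(h)=w_i^{(M)}c_i(h)+o(1)$. Write $\Psi(F)=-\frac12\mu_i(a:\nabla^2F)$. Suppose that $F$ is $C^2$ near $\Lambda_i$, and that $H$ is bounded and equals $LF$ there. Expand $\pi_M(G_M(\chi F))=0$ to second order, with $\chi$ a cutoff near $\Lambda_i$. Lemma \ref{lem:conc} and (\ref{eq:w2}) give
\begin{equation}
M\pi^i_M(H)=w_i^{(M)}\Psi(F)+o(1).\label{eq:second}
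\end{equation}
Define
\begin{equation}
h_\tau=\frac1\tau\int_0^\tau h\circ\phi_t\,dt,\qquad g_\tau=-\int_0^\tau\Big(1-\frac t\tau\Big)h\circ\phi_t\,dt.\label{eq:ces}
\end{equation}
Then $Lg_\tau=h-h_\tau$, and the limit defining $c_i(h)$ is that of $\Psi(g_\tau)$.

For a chaotic attractor, this limit exists by Lemma \ref{lem:ces}. By (\ref{eq:second}) and Lemmas \ref{lem:chaos} and \ref{lem:ces},
$$\limsup_{M\to\infty}\big|M\pi_M^i(h)-w_i^{(M)}\Psi(g_\tau)\big|\le C\|h_\tau\|_*\le \frac C\tau\|h\|_{C^2}.$$
Letting $\tau\to\infty$ proves the claim.

For a sink or a cycle, use Lemma \ref{lem:sink} twice to solve $Lg=h$ and $L\tilde g=g-\mu_i(g)$. Integration by parts gives $g_\tau=g-\mu_i(g)-(\tilde g\circ\phi_\tau-\tilde g)/\tau$. The last assertion of that lemma yields $\Psi(g_\tau)\to\Psi(g)$. Now apply (\ref{eq:second}) with $F=g$.
\end{proof}

For node models, the conditions reduce to a property of the differential equation. Recall that a flow satisfies {\em Axiom A} if its nonwandering set is the disjoint union of finitely many hyperbolic equilibria and a hyperbolic set in which periodic orbits are dense.

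\begin{cor}\label{cor}
The conclusions of Theorems \ref{thm:main} and \ref{thm:refined} hold for a node model in either of the following cases.
\begin{itemize}
\item[(a)] The pairs $(i,j)$ with $r_{ij}>0$ on all of $\mathcal D$ form a strongly connected graph, and the union of the basins of finitely many hyperbolic attractors is dense in $\mathcal D$.
\item[(b)] All $r_{ij}$ are positive on $\mathcal D$, and the mean-field model satisfies Axiom A on $\mathcal D$.
\end{itemize}
\end{cor}
\begin{proof}
(a) Along each edge $(i,j)$ of the graph, $\dot x_j\ge cx_i-Cx_j$. So $\phi_t(\mathcal D)$ lies in the interior of $\mathcal D$ for $t>0$, and so do the attractors. The jumps along the edges span $\R^d$, so $a$ is positive definite in the interior. Only accessibility remains to be checked.

Fix a small $\delta>0$. Since $B$ is open and dense, we can choose a finite union $\mathcal C\subset B$ of closed balls such that, for large $M$, every state can be brought into $\mathcal C$ by relocating at most $\delta M$ nodes. Move these nodes along paths of the graph in at most $d$ rounds, each node making at most one step per round.

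The total jump rate lies between $cM$ and $CM$. If $m'$ moves of the current round remain, the next transition is one of them with probability at least $cm'/(CM)$. A round of $m\le\delta M$ moves therefore succeeds with probability at least
$$m!\Big(\frac c{CM}\Big)^m\ge\Big(\frac{c'm}M\Big)^m\ge(c'\delta)^{\delta M}.$$
Given a successful sequence of jumps, its expected duration is at most $d\delta/c$. By Markov's inequality, $\mathcal C$ is reached by time $2d\delta/c$ with probability at least $\frac12(c'\delta)^{d\delta M}$. For small $\delta$ and large $M$, this exceeds $e^{-\eta M}$.

(b) Here $f_j>0$ on the face $\{x_j=0\}$. Replace $f$ by $\chi f+(1-\chi)(\bar x-x)$, where $0\le\chi\le1$ equals one near $\mathcal D$ and is supported sufficiently close to $\mathcal D$. The $j$th component of the new field is at least $c$ on $\{x_j\le c\}$, for some $c>0$. Hence all points outside the interior of $\mathcal D$ are wandering. The field extends smoothly to the sphere $\R^d\cup\{\infty\}$, with a hyperbolic source at $\infty$, and the extension satisfies Axiom A. A smooth Axiom A flow on a closed manifold has finitely many attractors, and the union of their basins is dense \cite[\S5]{BR75}. So (a) applies.
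\end{proof}

{\bf Example:} Both instances in Section \ref{sec:model} satisfy (b) and have a single attractor $\Lambda$, which is a smooth submanifold of positive codimension. Let $V$ be smooth and equal to $\operatorname{dist}(\cdot,\Lambda)^2$ near $\Lambda$. Since $f$ is tangent to $\Lambda$ and $a$ is positive definite, $G_MV\ge-CV+c/M$ near $\Lambda$ for large $M$. Stationarity and Lemma \ref{lem:conc} give $\pi_M(V)\ge c'/M$. Thus $W_2^2(\pi_M,\mu)$ has exact order $1/M$ in both the periodic and the chaotic instance. Taking $h=V$ shows that (\ref{eq:weak}) is also sharp. \hfill$\square$

\section{The Perturbation Theory}\label{sec:pert}
This section concerns only the deterministic system. We start with the two cases in which the Poisson equation has a classical solution. For sinks, the first lemma is essentially the bound of \cite{Yin15,Gas17}.

\begin{lemma}\label{lem:sink}
Let $\Lambda$ be a sink or a stable cycle, and let $h$ be $C^2$ on its basin with $\mu(h)=0$. Then $Lg=h$ has a $C^2$ solution on the basin. On each compact subset of the basin, $\|g\|_{C^2}\le C\|h\|_{C^2}$, where the norm of $h$ is taken over the basin. Moreover, $D\phi_t$ and $D^2\phi_t$ are bounded on $\Lambda$ uniformly in $t\ge0$.
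\end{lemma}
\begin{proof}
For a sink, let $\Sigma$ be a small ball around it and let $\tau(y)\equiv1$. For a cycle, let $\Sigma$ be a small transversal disc and let $\tau(y)$ be the first return time. In a suitable Euclidean norm, $\Theta(y)=\phi_{\tau(y)}(y)$ maps $\Sigma$ into itself, satisfies $\|D\Theta\|\le\theta<1$, and has a fixed point $y^*$. The chain rule gives
$$\|D\Theta^n\|\le\theta^n,\qquad\|D^2\Theta^{n+1}\|\le\theta\|D^2\Theta^n\|+C\theta^{2n},$$
so both derivatives are $O(\theta^n)$.

The function $I(y)=\int_0^{\tau(y)}h(\phi_ty)\,dt$ vanishes at $y^*$. Hence $g_0=-\sum_{n\ge0}I\circ\Theta^n$ converges in $C^2(\Sigma)$, with norm at most $C\|h\|_{C^2}$, and $g_0\circ\Theta-g_0=I$. On the basin, put
$$g(x)=g_0(\phi_tx)-\int_0^th(\phi_rx)\,dr\qquad\hbox{for any $t\ge0$ with }\phi_tx\in\Sigma.$$
This does not depend on $t$. For a cycle, that follows from the last identity. For a sink, it follows from $g_0=-\int_0^\infty h\circ\phi_t\,dt$. Locally, $t$ can be chosen as a $C^2$ function of $x$ that does not depend on $h$. This gives the bound on $g$, and $Lg=h$ by construction.

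On $\Lambda$, the derivative $D\phi_t$ is bounded, and it decays exponentially on a stable subspace complementary to $\R f$. The formula
$$D^2\phi_t[e,e']=\int_0^tD\phi_{t-r}\,D^2f[D\phi_re,D\phi_re']\,dr$$
gives a uniform bound if $e$ or $e'$ is stable. The remaining term is $D^2\phi_t[f,f]=(Df\,f)\circ\phi_t-D\phi_t\,Df\,f$, which is also bounded.
\end{proof}

For the rest of this section, $\Lambda$ is a chaotic attractor. We multiply the rates $\beta_\ell$ by a smooth cutoff equal to one near $\Lambda$, and use $f$, $a$ and $\phi_t$ for the resulting smooth objects on $\R^d$. Forward trajectories that start near $\Lambda$ are unchanged. All test functions are in $C_b^\infty$.

A {\em frame} is a pair $(p,J)$, where $p\in\Lambda$ and $J:\R^u\times\R\times\R^{d-u-1}\to\R^d$ is linear. The map $J$ sends the first and third factors isometrically onto $E^u_p$ and $E^s_p$, and sends $(0,1,0)$ to $f(p)$. The frames form a compact set. For $t\in[T,2T]$ and frames $(p,J)$, $(\phi_tp,J_1)$,
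\begin{equation}
J_1^{-1}D\phi_t(p)J=\operatorname{diag}(A,1,A_s),\qquad\|A^{-1}\|,\ \|A_s\|\le\theta,\label{eq:block}
\end{equation}
where $\theta=\theta(T)\to0$ as $T\to\infty$. We will first take $T$ large and then a scale $\eps>0$ small. The constants $C_0,C_1$ below depend on neither. Other constants may depend on both.

Fix a finite $\eps^2$-dense set $\mathcal F$ of frames. For small $\eps$, the {\em boxes} $p+\eps J(-1,1)^d$ with $(p,J)\in\mathcal F$ cover $\Lambda$, and the sets $p+\eps J[-2,2]^d$ lie in the basin. A {\em disc} is a map
$$\gamma(v)=p+\eps J(v,\xi(v)),\qquad v\in[-2,2]^u,$$
where $(p,J)\in\mathcal F$ and $\xi=(\xi^0,\xi^s)$ is smooth with $\|\xi\|_{C^4}\le1$. It is {\em flat} if $\|\xi\|_{C^4}\le\frac12$. A {\em density} is a signed function $\rho\in C_c^\infty((-1,1)^u)$, and we write $|\rho|_q=\sum_{|\alpha|\le q}\|\partial^\alpha\rho\|_{L^1}$. A smooth map $\psi$ is {\em admissible} if $\|\psi-\phi_t\|_{C^4}\le\eps^2$ for some $t\in[T,2T]$.

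\begin{lemma}\label{lem:disc}
Let $T$ be large and then $\eps$ small. For each disc $\gamma$, density $\rho$ and admissible $\psi$, there are finitely many flat discs $\gamma_m$ and densities $\rho_m$ such that
$$\int\rho\;H\circ\psi\circ\gamma=\sum_m\int\rho_m\,H\circ\gamma_m\qquad\hbox{for all }H,$$
and
\begin{equation}
\sum_m|\rho_m|_0=|\rho|_0,\qquad\sum_m|\rho_m|_q\le\tfrac14|\rho|_q+C_0|\rho|_0\quad(q=1,2,3).\label{eq:onestep}
\end{equation}
\end{lemma}
\begin{proof}
Choose $0\le\chi\in C_c^\infty((-1,1)^u)$ with $\sum_{m\in\mathbb Z^u}\chi(\cdot-m)=1$. With $A$ from (\ref{eq:block}), put $\iota_m(v)=A^{-1}(v+m)$ and $\hat\rho_m=|\det A|^{-1}\chi\cdot(\rho\circ\iota_m)$. Then
$$\int\rho\;H\circ\psi\circ\gamma=\sum_m\int\hat\rho_m\;H\circ\psi\circ\gamma\circ\iota_m.$$
Each derivative of $\rho\circ\iota_m$ produces a factor $A^{-1}$, so
$$\sum_m|\hat\rho_m|_0=|\rho|_0,\qquad\sum_m|\hat\rho_m|_q\le C_1(|\rho|_0+\theta|\rho|_q).$$
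If $\hat\rho_m\ne0$, then $m$ is bounded in terms of $T$, and $\iota_m([-3,3]^u)\subset[-2,2]^u$ when $\theta$ is small.

In the rest of the proof, error terms refer to $\eps\to0$ with $T$ fixed, and are uniform in all other data. Taylor's theorem gives, in $C^4([-3,3]^u)$,
$$\psi(\gamma(\iota_mv))=\phi_tp+\eps J_1\big(v+m,\ \xi^0(\iota_mv),\ A_s\xi^s(\iota_mv)\big)+O(\eps^2).$$
Let $b=\xi^0(\iota_m0)$. Apply (F2) at $\phi_tp$, flow for time $\eps b$, and use the continuity of the splitting. This gives a frame $(p',J')\in\mathcal F$ with
$$p'=\phi_tp+\eps J_1(m,b,0)+o(\eps),\qquad J'=J_1+o(1).$$
Therefore, again in $C^4$,
$$(\eps J')^{-1}\big(\psi(\gamma(\iota_mv))-p'\big)=\big(v,\ \xi^0(\iota_mv)-b,\ A_s\xi^s(\iota_mv)\big)+o(1).$$

The last two components have $C^4$ norm at most $C_1\theta+o(1)$. The first component $\kappa_m=\mathrm{id}+o(1)$ is a diffeomorphism onto a set containing $[-2,2]^u$, and it maps $\operatorname{supp}\chi$ into $(-1,1)^u$. Hence $\gamma_m=\psi\circ\gamma\circ\iota_m\circ\kappa_m^{-1}$ is a flat disc. Let $\rho_m$ be the density of the image of $\hat\rho_m\,dv$ under $\kappa_m$. Then $|\rho_m|_0=|\hat\rho_m|_0$ and $|\rho_m|_q\le2|\hat\rho_m|_q$. Taking $\theta$ small proves (\ref{eq:onestep}).
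\end{proof}

By iteration, a composition of $n\ge1$ admissible maps has the same kind of decomposition, with
\begin{equation}
\sum_m|\rho_m|_q\le4^{-n}|\rho|_q+2C_0|\rho|_0.\label{eq:iter}
\end{equation}
We now define the seminorms that replace pointwise derivative bounds:
$$N_q(H)=\sup_{\gamma,\ |\rho|_q\le1}\Big|\int\rho\,H\circ\gamma\Big|,\qquad[H]_j=\max_{|\alpha|=j}N_{j+1}(\partial^\alpha H),\qquad\|H\|_*=\sum_{j=0}^2[H]_j.$$
Let $[H]_w$ be defined like $N_2(H)$, but with flat discs only. Clearly $N_3\le N_2\le N_1\le\|\cdot\|_\infty$ and $N_q(bH)\le C\|b\|_{C^q}N_q(H)$. By (\ref{eq:iter}), composition with any number of admissible maps increases $N_q$ and $[\cdot]_w$ by at most the factor $1+2C_0$. The chain rule then gives
\begin{equation}
[H\circ\phi_t]_j\le C\sum_{i\le j}[H]_i,\qquad t\in[T,2T].\label{eq:crude}
\end{equation}

\begin{lemma}\label{lem:deriv}
Let $T$ be large and then $\eps$ small. Let $\tilde H$ be the average of $H\circ\phi_t$ with respect to any probability measure on $[T,2T]$. Then, for $j=1,2$,
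$$[\tilde H]_j\le\tfrac12[H]_j+C\sum_{i<j}[H]_i+C[L\tilde H]_{j-1}.$$
\end{lemma}
\begin{proof}
Fix a disc $\gamma$ and a density with $|\rho|_{j+1}\le1$. In the frame $J$, the vectors $\eps^{-1}\partial_l\gamma$, $f\circ\gamma$ and the stable basis vectors form a triangular matrix with unit diagonal, up to $O(\eps)$ in $C^3$. So each coordinate vector $e$ decomposes as
$$e=\sum_{l=1}^ub_l(v)\,\partial_l\gamma(v)+b_0(v)f(\gamma(v))+e^s(v),\qquad e^s(v)\in E^s_p,$$
with $\|b_l\|_{C^3}\le C$ and $\|e^s\|_{C^3}\le C_1$. Integration by parts gives, for any $F$,
\begin{equation}
\int\rho\,(\partial_eF)\circ\gamma=\int\rho\,(\nabla F\circ\gamma)\cdot e^s+\int\rho b_0\,(LF)\circ\gamma-\sum_l\int\partial_l(\rho b_l)\,F\circ\gamma.\label{eq:ibp}
\end{equation}
The last two terms are bounded by $C(N_j(LF)+N_j(F))$.

For $j=1$, take $F=\tilde H$. For $j=2$, first take $F=\partial_{e'}\tilde H$. Then apply (\ref{eq:ibp}) in the direction $e'$, with $F=\partial_i\tilde H$ and density $\rho e^s_i$, and sum over $i$. We have $L\partial_i\tilde H=\partial_iL\tilde H-\partial_if\cdot\nabla\tilde H$. By (\ref{eq:crude}), all discarded terms are therefore bounded by the last two terms in the lemma. What remains is an average over $t$ of
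$$\int\rho\;D(H\circ\phi_t)(\gamma)[e^s]\qquad\hbox{or}\qquad\int\rho\;D^2(H\circ\phi_t)(\gamma)[e^s,e'^s].$$

Expand by the chain rule. The term containing $D^2\phi_t$ is at most $C[H]_1$. In the other terms, $(D^jH)\circ\phi_t\circ\gamma$ is applied to vectors of the form
$$D\phi_t(\gamma(v))e^s(v)=D\phi_t(p)e^s(v)+O(\eps).$$
These have $C^3$ norm at most a fixed multiple of $\theta$, plus $O(\eps)$. Also $N_{j+1}((\partial^\alpha H)\circ\phi_t)\le(1+2C_0)[H]_j$ for $|\alpha|=j$. Taking $\theta$ and then $\eps$ small makes the sum of these terms at most $\frac12[H]_j$.
\end{proof}

We now fix $T$ and $\eps$, and draw two consequences. First, iterate the lemma with the point mass at $T$, using $L(h\circ\phi_t)=(Lh)\circ\phi_t$. The case $j=1$ gives $\sup_{t\geq0}[h\circ\phi_t]_1\le C\|h\|_{C^1}$. Applying this to both $h$ and $Lh$, the case $j=2$ gives
\begin{equation}
\sup_{t\ge0}\|h\circ\phi_t\|_*\le C\|h\|_{C^2}.\label{eq:bounded}
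\end{equation}
Second, let $KH=T^{-1}\int_T^{2T}H\circ\phi_t\,dt$. Then $LKH=(H\circ\phi_{2T}-H\circ\phi_T)/T$, so (\ref{eq:crude}) gives $[KH]_j\le\frac12[H]_j+C\sum_{i<j}[H]_i$. Since $[K^nH]_0\le C[H]_0$ for all $n$, iteration yields
\begin{equation}
\|K^nH\|_*\le C(3/4)^n\|H\|_*+C[H]_0.\label{eq:ly}
\end{equation}
The next lemma turns this into a contraction. It does not require the flow to be mixing.

\begin{lemma}\label{lem:contr}
There is a finite convex combination $\mathcal A$ of powers of $K$ such that $\|\mathcal AH\|_*\le\frac12\|H\|_*$ whenever $\mu(H)=0$.
\end{lemma}
\begin{proof}
{\em Step 1.} Let $\eta>0$. By Rellich's theorem, the densities with $|\rho|_1\le1$ have a finite $\eta$-net for $|\cdot|_0$. Each such density is thus $\rho'+\rho''$, with
$$|\rho'|_0\le1,\qquad|\rho'|_2\le C_\eta,\qquad|\rho''|_0\le\eta,\qquad|\rho''|_1\le2.$$
Apply (\ref{eq:iter}) to $\rho'$ with $q=2$ and to $\rho''$ with $q=1$. For large $n$ we get $[K^nH]_0\le C\eta[H]_0+C[H]_w$, with $C$ independent of $\eta$. Combining this with (\ref{eq:ly}), we find $n_0$ such that
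\begin{equation}
\|K^{n_0}H\|_*\le\frac1{4C_*}\|H\|_*+C[H]_w,\label{eq:step1}
\end{equation}
where $C_*$ bounds all powers of $K$ in $\|\cdot\|_*$.

{\em Step 2.} For a fixed frame, write $I(\rho,\xi)=\int\rho\,H\circ\gamma$. If $|\rho|_2,|\rho'|_2\le1$, differentiating along the segment from $\xi$ to $\xi'$ gives
$$|I(\rho,\xi)-I(\rho',\xi')|\le|\rho-\rho'|_1[H]_0+C\|\xi-\xi'\|_{C^2}[H]_1.$$
By the theorems of Rellich and Arzel\`a--Ascoli, the pairs that define $[H]_w$ have finite nets for $|\cdot|_1+\|\cdot\|_{C^2}$. For each net point, average $I(\rho',\xi'+y)$ over constant vectors $y$ in a small cube. This average has the form $\int\varrho H\,dx$, with $\varrho$ integrable and supported in the basin. So for each $\eta>0$ there are finitely many such functions $\varrho_l$ with
\begin{equation}
[H]_w\le\eta\|H\|_*+\max_l\Big|\int\varrho_lH\,dx\Big|,\qquad\Big|\int\varrho_lH\,dx\Big|\le[H]_0.\label{eq:compact}
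\end{equation}
In particular, $\mathcal H=\{H:\|H\|_*\le1,\ \mu(H)=0\}$ is totally bounded for $[\cdot]_w$.

{\em Step 3.} Let $\bar K_N=N^{-1}\sum_{n=1}^NK^n$. We have $K^nH(x)=E[H(\phi_{t_n}x)]$, where $t_n$ is a sum of $n$ independent uniform variables on $[T,2T]$. Their renewal density $\lambda(t)$ is bounded and tends to $2/(3T)$ \cite[Chapter XI]{Fel71}. By the law of large numbers, the number of $t_n\le3NT/2$ differs from $N$ by $o(N)$ in $L^1$. Hence, by (F3),
\begin{equation}
\bar K_NH(x)=\frac1N\int_0^{3NT/2}\lambda(t)H(\phi_tx)\,dt+o(1)\longrightarrow\mu(H)\label{eq:erg}
\end{equation}
for almost every $x$ in the basin.

Dominated convergence and (\ref{eq:compact}) give $[\bar K_NH]_w\to0$ for each $H\in\mathcal H$. The convergence is uniform, because $\mathcal H$ is totally bounded and $[\bar K_NH]_w\le C[H]_w$. By (\ref{eq:step1}), $\mathcal A=K^{n_0}\bar K_N$ has the required property for large $N$.
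\end{proof}

Since $\mathcal A$ is a convex combination of powers of $K$, we can write $\mathrm{Id}-\mathcal A=(\mathrm{Id}-K)\mathcal P$ with $\mathcal P$ a polynomial in $K$. The last lemma of this section is needed only for Theorem \ref{thm:refined}.

\begin{lemma}\label{lem:ces}
Let $\mu(h)=0$, and define $h_\tau,g_\tau$ by (\ref{eq:ces}). Then $\|h_\tau\|_*\le C\|h\|_{C^2}/\tau$, and $\mu(a:\nabla^2g_\tau)$ converges as $\tau\to\infty$.
\end{lemma}
\begin{proof}
If $\mu(H)=0$, then $\|H\|_*\le2\|H-\mathcal AH\|_*\le C\|H-KH\|_*$. The first claim now follows from (\ref{eq:bounded}) and the identity
$$h_\tau-h_\tau\circ\phi_t=\frac1\tau\int_0^t(h\circ\phi_r-h\circ\phi_{\tau+r})\,dr.$$
For $H=g_\tau-g_{\tau'}$ we have $H-H\circ\phi_t=\int_0^t(h_\tau-h_{\tau'})\circ\phi_r\,dr$. The first claim, applied to $h\circ\phi_r$ with $r\le2T$, gives
$$\|g_\tau-g_{\tau'}\|_*\le C(1/\tau+1/\tau')\|h\|_{C^2}.$$

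Finally, let $\varrho$ be a smooth probability density supported in a box. Slicing the box into discs with constant $\xi$ gives $|\int\varrho\,\bar K_NF\,dx|\le CN_3(F)$ for all $F$ and $N$. By (\ref{eq:erg}), $|\mu(F)|\le CN_3(F)$. Hence $|\mu(a:\nabla^2H)|\le C\|H\|_*$, which proves the second claim.
\end{proof}

\section{Regularity of the Stationary Distributions}\label{sec:reg}
We first recall an exponential form of Kurtz's estimate \cite{Kur81}. Under the first two conditions of Theorem \ref{thm:main},
\begin{equation}
P_x\Big(\sup_{t\le\tau}\|x^{(M)}(t)-\phi_tx\|\ge r\Big)\le2d\,e^{-c_\tau M\min(r^2,r)}.\label{eq:kurtz}
\end{equation}
To see this, let $Y_t$ be a coordinate of the martingale $x^{(M)}(t)-x-\int_0^tf(x^{(M)})$. For $|\lambda|\le M$, the process $\exp(\lambda Y_t-C\lambda^2t/M)$ is a supermartingale. Take $|\lambda|=cM\min(r,1)$, and apply the maximal inequality and Gronwall's lemma.

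The next lemma concerns the original system with all its attractors. Its proof is the usual comparison of entrance and exit times \cite{FW,Ben98}.

\begin{lemma}\label{lem:conc}
Under the conditions of Theorem \ref{thm:main}, $\pi_M(U^c)\le Ce^{-cM}$ for every neighborhood $U$ of $\bigcup_i\Lambda_i$. The constants depend on $U$.
\end{lemma}
\begin{proof}
Let $V$ be the closed $r$-neighborhood of $\bigcup_i\Lambda_i$. By (F1), for small $r$ the trajectories from $V$ stay a positive distance from $U^c$. At some time $\tau_1$, they all lie within $r/2$ of the attractors. By (\ref{eq:kurtz}), a chain started in $V$ stays in $U$ during $[0,\tau_1]$ and is in $V$ at time $\tau_1$, except with probability $2de^{-c_1M}$.

Use accessibility with $\eta=c_1/4$, and then (F1) and (\ref{eq:kurtz}) on $\mathcal C$. From any state, the chain hits $V$ within a fixed time $\tau_2$ with probability at least $\frac12e^{-\eta M}$. At time $t=\tau_2\lceil e^{2\eta M}\rceil$ we therefore have
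$$P_x(x^{(M)}(t)\notin U)\le\exp(-e^{\eta M}/2)+Ce^{2\eta M-c_1M}.$$
Integrating over $x\sim\pi_M$ proves the lemma.
\end{proof}

We return to a chaotic attractor $\Lambda=\Lambda_i$ and the cut-off rates of Section \ref{sec:pert}. These rates define a jump process $X_t$ on $\R^d$, with semigroup $P_t$, which also satisfies (\ref{eq:kurtz}). Let $s=M^{-1/2}$, and let $Z$ be a standard normal vector. All estimates below are uniform in $t\in[T,2T]$. We need an Edgeworth expansion whose coefficients depend smoothly on the starting point.

\begin{lemma}\label{lem:edge}
There are an integer $k_0$ and a neighborhood $O$ of $\Lambda$ with the following property. For each $t\in[T,2T]$ there are a matrix $\sigma(x)$ and polynomials $\omega_1(x,z),\omega_2(x,z)$ in $z$ such that the operator
$$\hat R_tH(x)=E\big[(1+s\omega_1(x,Z)+s^2\omega_2(x,Z))\,H(\phi_tx+s\sigma(x)Z)\big]$$
satisfies
$$|P_tH(x)-\hat R_tH(x)|\le Cs^3\max_{|\alpha|\le k_0}s^{|\alpha|}\|\partial^\alpha H\|_\infty,\qquad x\in O.$$
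The matrix $\sigma$ and the coefficients of $\omega_1,\omega_2$ do not depend on $M$, and are bounded in $C_b^\infty$ uniformly in $t$. The degrees of $\omega_1,\omega_2$ are bounded, $\sigma^{-1}$ is bounded on $O$, and $E[\omega_1(x,Z)]=0$.
\end{lemma}
\begin{proof}
Put $x_r=\phi_rx$ and $F(z)=H(x_t+sz)$. By (\ref{eq:kurtz}), each moment of $Y_r=(X_r-x_r)/s$ is bounded uniformly in $M$, $x$ and $r\le2T$. The generator of $Y$ at time $r$ is
$$\mathcal GU(z)=s^{-2}\sum_\ell\beta_\ell(x_r+sz)\big(U(z+s\ell)-U(z)\big)-s^{-1}f(x_r)\cdot\nabla U(z).$$
Taylor's theorem gives $\mathcal G=\mathcal G_0+s\mathcal G_1+s^2\mathcal G_2$ plus a remainder, where
$$\mathcal G_m=\sum_\ell\ \sum_{i+j=m+2,\ j\ge1}\frac{D^i\beta_\ell(x_r)[z,\dots,z]}{i!\,j!}\,(\ell\cdot\nabla)^j.$$
The remainder is at most $Cs^3(1+\|z\|)^4$ times the $C^5$ norm of $U$ on a ball of fixed radius around $z$.

The operator $\mathcal G_0=(Df(x_r)z)\cdot\nabla+\frac12a(x_r):\nabla^2$ generates the evolution $\mathcal T_{r,t}F(z)=E[F(J_{r,t}z+W_{r,t})]$. Here $J_{r,t}=D\phi_{t-r}(x_r)$, and $W_{r,t}$ is centered Gaussian with covariance $\int_r^tJ_{v,t}a(x_v)J_{v,t}^T\,dv$. Define
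\begin{gather*}
U_0(r)=\mathcal T_{r,t}F,\qquad U_1(r)=\int_r^t\mathcal T_{r,v}(\mathcal G_1U_0)(v)\,dv,\\
U_2(r)=\int_r^t\mathcal T_{r,v}(\mathcal G_1U_1+\mathcal G_2U_0)(v)\,dv.
\end{gather*}

Each $U_m$ is a finite sum of terms $b_\alpha(x,r,t,z)\,\mathcal T_{r,t}\partial^\alpha F(z)$, where $b_\alpha$ is a polynomial in $z$ with smooth coefficients. Indeed, this form is preserved by differentiation in $z$ and by multiplication by $z$. It is also preserved by $\mathcal T_{r,v}$: remove the Gaussian factors one at a time with
$$E[W_i\Phi(W)]=\sum_j\operatorname{Cov}(W_i,W_j)E[\partial_j\Phi(W)],$$
and then use $\mathcal T_{r,v}\mathcal T_{v,t}=\mathcal T_{r,t}$.

The function $U=U_0+sU_1+s^2U_2$ equals $F$ at time $t$. In $(\partial_r+\mathcal G)U$, the terms of orders $1$, $s$ and $s^2$ cancel. So for some $k_0$,
$$|(\partial_r+\mathcal G)U|\le Cs^3(1+\|z\|)^{k_0}\|F\|_{C^{k_0}}.$$
Dynkin's formula gives $P_tH(x)=U(0,0)+O(s^3\|F\|_{C^{k_0}})$.

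For $x$ near $\Lambda$, the covariance of $W_{0,t}$ is uniformly positive definite, so its square root $\sigma(x)$ is smooth. Gaussian integration by parts now gives $U_m(0,0)=E[\omega_m(x,Z)F(\sigma Z)]$ for $m=1,2$. Taking $F=1$ shows that $E[\omega_1]=0$. Finally, multiply $\sigma,\omega_1,\omega_2$ by a cutoff equal to one on a smaller neighborhood $O$.
\end{proof}

Let $R_t$ be $\hat R_t$ with the expectation restricted to $\|Z\|\le\log M$. The two operators differ by $O(M^{-2})\|H\|_\infty$. For large $M$ and $\|z\|\le\log M$, the maps $\phi_t+r\sigma z$ with $0\le r\le s$ are admissible, and the weight $1+s\omega_1+s^2\omega_2$ is $1+O(M^{-1/4})$ in $C^3$.

We now smooth the stationary distribution. Choose $\zeta\in C_c^\infty(\R^d)$ with integral one and vanishing moments of orders $1,\dots,5k_0$. Put
$$\delta=sM^{-1/(4k_0)},\qquad SH(x)=\int H(x+\delta y)\zeta(y)\,dy.$$
Let $V\subset B_i$ be a small compact neighborhood of $\Lambda$. We choose it inside the interior of $O$, inside the union of the boxes, and inside the region where the rates were not cut off. Let $\pi'$ be the restriction of $\pi_M$ to $V$, and define the signed measure $\tilde\pi(H)=\pi'(SH)$. Its total variation is at most $C$.

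\begin{lemma}\label{lem:reg}
For all large $M$ and all $H$,
\begin{align}
|\tilde\pi(R_tH)-\tilde\pi(H)|&\le CM^{-5/4}\|H\|_\infty,\label{eq:inv}\\
|\tilde\pi(H)|&\le CN_3(H)+CM^{-5/4}(\log M)\|H\|_\infty.\label{eq:reg}
\end{align}
\end{lemma}
\begin{proof}
Run the original CTMC in stationarity on $[0,2T]$. By Lemma \ref{lem:conc}, (F1) and (\ref{eq:kurtz}), except with exponentially small probability its path stays either in $V$ or near another attractor, outside $V$. In $V$ it has the same rates as $X$. Hence
$$|\pi'(P_tH)-\pi'(H)|\le Ce^{-cM}\|H\|_\infty.$$
Since $\|\partial^\alpha SH\|_\infty\le C\delta^{-|\alpha|}\|H\|_\infty$, Lemma \ref{lem:edge} gives, on $V$,
$$|P_tSH-\hat R_tSH|\le Cs^3(s/\delta)^{k_0}\|H\|_\infty=CM^{-5/4}\|H\|_\infty.$$
For $x\in O$, the operator $\hat R_t$ has a kernel $\mathsf r(x,y)$, which is a polynomial times a Gaussian density of scale $s$. It satisfies $\int(|\partial_x^\alpha\mathsf r|+|\partial_y^\alpha\mathsf r|)\,dy\le C_\alpha s^{-|\alpha|}$. The vanishing moments of $\zeta$ then give, on $V$,
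$$|\hat R_tSH-\hat R_tH|+|S\hat R_tH-\hat R_tH|\le C(\delta/s)^{5k_0}\|H\|_\infty=CM^{-5/4}\|H\|_\infty.$$
Together, these three estimates compare $\pi'(SH)$ with $\pi'(S\hat R_tH)$. Replacing $\hat R_t$ by $R_t$ proves (\ref{eq:inv}).

The density of $\tilde\pi$ has derivatives of order $j$ with $L^1$ norm at most $C\delta^{-j}$. Apply a fixed partition of unity subordinate to the boxes, and slice each box into discs with constant $\xi$. This writes $\tilde\pi$ as a superposition of functionals $H\mapsto\int\rho\,H\circ\gamma$. The total of $|\rho|_0$ is $m_0\le C$, and the total of $|\rho|_3$ is $b_0\le C\delta^{-3}$.

Composing such a functional with $R_T$ has three steps: multiply $\rho$ by the weight, apply an admissible map, and average over $Z$. By Lemma \ref{lem:disc}, $H\mapsto\tilde\pi(R_T^nH)$ is again such a superposition, and its totals satisfy
$$m_{n+1}\le(1+CM^{-1/4})m_n,\qquad b_{n+1}\le\tfrac12b_n+2C_0m_n.$$
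For $n=\lceil3\log_2(1/\delta)\rceil=O(\log M)$ we obtain $b_n\le C$, so $|\tilde\pi(R_T^nH)|\le CN_3(H)$. Also $\|R_T^jH\|_\infty\le2\|H\|_\infty$ for $j\le n$. Applying (\ref{eq:inv}) $n$ times proves (\ref{eq:reg}).
\end{proof}

We can now carry out Stein's method on the attractor. Inequality (\ref{eq:inv}) takes the place of $\pi_M(G_Mg)=0$, and Lemma \ref{lem:contr} supplies an approximate solution of the Poisson equation.

\begin{lemma}\label{lem:chaos}
Let $\Lambda_i$ be chaotic. For $h\in C_b^\infty$ with $\mu_i(h)=0$,
$$|\pi_M^i(h)|\le\frac CM\|h\|_*+o\Big(\frac1M\Big)\|h\|_{C^2},$$
where the term $o(1/M)$ does not depend on $h$.
\end{lemma}
\begin{proof}
We first show that, for every $g$,
\begin{equation}
N_3(R_tg-g\circ\phi_t)\le\frac CM\|g\|_*.\label{eq:taylor}
\end{equation}
For $\|z\|\le\log M$, let $\psi_r=\phi_t+r\sigma z$ and $\Phi(r)=(1+r\omega_1+r^2\omega_2)\,g\circ\psi_r$. Then
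$$\Phi(s)=(1+s\omega_1)\,g\circ\phi_t+s(\nabla g\circ\phi_t)\cdot\sigma z+\int_0^s(s-r)\Phi''(r)\,dr.$$
Take the expectation over $\|Z\|\le\log M$. The middle term vanishes by symmetry. Since $E[\omega_1]=0$, the first term becomes $g\circ\phi_t$ times a function that is $1+O(1/M)$ in $C^3$.

For the last term, write $\Phi''(r)=\sum_{|\alpha|\le2}b_\alpha\,(\partial^\alpha g)\circ\psi_r$, where $\|b_\alpha\|_{C^3}\le C(1+\|z\|)^C$. The map $\psi_r$ is admissible, so $N_3(\Phi''(r))\le C(1+\|z\|)^C\|g\|_*$. Since $s^2=1/M$, this proves (\ref{eq:taylor}).

Now let $n=\lceil\log_2M\rceil$ and $g=\mathcal P\sum_{j=0}^{n-1}\mathcal A^jh$, so that $h=g-Kg+\mathcal A^nh$. The measure $\mu_i$ is invariant, so Lemma \ref{lem:contr} applies to every $\mathcal A^jh$. Also, $\mathcal A$ does not increase the supremum norm. Hence
$$\|g\|_*\le C\|h\|_*,\qquad\|\mathcal A^nh\|_*\le\frac{\|h\|_*}M,\qquad\|g\|_\infty\le C(\log M)\|h\|_\infty.$$
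By (\ref{eq:inv}),
$$\tilde\pi(h)=\frac1T\int_T^{2T}\tilde\pi(R_tg-g\circ\phi_t)\,dt+\tilde\pi(\mathcal A^nh)+O(M^{-5/4})\|g\|_\infty.$$
Applying (\ref{eq:reg}) and (\ref{eq:taylor}), we obtain
$$|\tilde\pi(h)|\le\frac CM\|h\|_*+CM^{-5/4}(\log M)^2\|h\|_\infty.$$
Finally, $|\tilde\pi(h)-\pi_M^i(h)|\le C(\delta^2+e^{-cM})\|h\|_{C^2}$ by Taylor's theorem and Lemma \ref{lem:conc}, and $\delta^2=o(1/M)$.
\end{proof}

\section{Conclusion}
The $O(1/M)$ mean-square accuracy of mean-field models extends from a globally stable equilibrium to finitely many accessible hyperbolic attractors, provided the noise is smooth and nondegenerate near the chaotic ones. The equilibrium is replaced by a mixture of physical measures, and the order $1/M$ is sharp.

The results have three limitations. With several attractors, we do not determine the weights of the mixture. For chaotic attractors, the constants come from a compactness argument and are not explicit. Attractors that are not uniformly hyperbolic, such as the Lorenz attractor, are not covered.

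\begin{thebibliography}{99}
\bibitem{Yin15} L.~Ying, ``On the rate of convergence of mean-field models: Stein's method meets the perturbation theory,'' arXiv:1510.00761, 2015.
\bibitem{Gas17} N.~Gast, ``Expected values estimated via mean-field approximation are $1/N$-accurate,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~1, no.~1, 2017.
\bibitem{GV17} N.~Gast and B.~Van Houdt, ``A refined mean field approximation,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~1, no.~2, 2017.
\bibitem{GBT19} N.~Gast, L.~Bortolussi, and M.~Tribastone, ``Size expansions of mean field approximation: Transient and steady-state analysis,'' \emph{Perform. Eval.}, vol.~129, 2019.
\bibitem{AG22} S.~Allmeier and N.~Gast, ``Bias and refinement of multiscale mean field models,'' arXiv:2211.11382, 2022.
\bibitem{Yin26} L.~Ying, ``Steady-state approximation error of heterogeneous mean-field models,'' arXiv:2606.09022, 2026.
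\bibitem{BL08} M.~Bena\"{\i}m and J.-Y. Le Boudec, ``A class of mean field interaction models for computer and communication systems,'' \emph{Perform. Eval.}, vol.~65, 2008.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem{Ben98} M.~Bena\"{\i}m, ``Recursive algorithms, urn processes and chaining number of chain recurrent sets,'' \emph{Ergodic Theory Dynam. Systems}, vol.~18, pp. 53--87, 1998.
\bibitem{Kif88} Y.~Kifer, \emph{Random Perturbations of Dynamical Systems}. Birkh\"auser, 1988.
\bibitem{You86} L.-S. Young, ``Stochastic stability of hyperbolic attractors,'' \emph{Ergodic Theory Dynam. Systems}, vol.~6, 1986.
\bibitem{GL06} S.~Gou\"ezel and C.~Liverani, ``Banach spaces adapted to Anosov systems,'' \emph{Ergodic Theory Dynam. Systems}, vol.~26, 2006.
\bibitem{DZ15} S.~Dyatlov and M.~Zworski, ``Stochastic stability of Pollicott--Ruelle resonances,'' \emph{Nonlinearity}, vol.~28, 2015.
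\bibitem{Dol04} D.~Dolgopyat, ``On differentiability of SRB states for partially hyperbolic systems,'' \emph{Invent. Math.}, vol.~155, 2004.
\bibitem{BuL07} O.~Butterley and C.~Liverani, ``Smooth Anosov flows: Correlation spectra and stability,'' \emph{J. Mod. Dyn.}, vol.~1, 2007.
\bibitem{BR75} R.~Bowen and D.~Ruelle, ``The ergodic theory of Axiom A flows,'' \emph{Invent. Math.}, vol.~29, pp. 181--202, 1975.
\bibitem{KH95} A.~Katok and B.~Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge Univ. Press, 1995.
\bibitem{Mil65} J.~Milnor, \emph{Lectures on the h-Cobordism Theorem}. Princeton Univ. Press, 1965.
\bibitem{BB25} K.~Bo{\l}botowski and G.~Bouchitt\'e, ``Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\R^d)$,'' arXiv:2511.00232, 2025.
\bibitem{FZ10} A.~Fathi and M.~Zavidovique, ``Ilmanen's lemma on insertion of $C^{1,1}$ functions,'' \emph{Rend. Semin. Mat. Univ. Padova}, vol.~124, 2010.
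\bibitem{Rue08} D.~Ruelle, ``Differentiation of SRB states for hyperbolic flows,'' \emph{Ergodic Theory Dynam. Systems}, vol.~28, 2008.
\bibitem{Fel71} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem{Kur81} T.~G. Kurtz, \emph{Approximation of Population Processes}. SIAM, 1981.
\end{thebibliography}
\end{document}
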